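# Tail Dominance and Optimal Inference in High-Frequency Event Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event study regression has a causal interpretation when the outcome equation is separable and the variance of the policy shock is infinitely larger than that of the background noise. We show that both conditions can be dropped if the shock has fatter tails than the noise. Using announcement windows only, we construct an instrument that estimates a convex average of marginal causal effects at any fixed variance ratio, and we prove that the usual robust $t$-statistic is asymptotically normal. Although identification comes from large surprises, the rate of convergence can be almost parametric. For the linear model we determine the minimax rate jointly in the sample size $T$ and the variance ratio. At a fixed ratio, with shock tail index $a>2$ and a noise moment of order $b>a$, it is $T^{-(b-a+1)/(2b-a)}$. With an exponential noise moment it is $T^{-1/2}(\log T)^{a/2-1}$. We also find how large the variance ratio must be to match an oracle that faces no endogeneity. Least squares needs a ratio of order $T$. Order $T^{1/b}$ suffices for every non-Gaussian shock with finite variance, and this threshold is sharp.

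## 1 Introduction

Much of the evidence on the effects of monetary policy comes from the minutes around announcements [see, e.g., Kuttner (2001), Nakamura and Steinsson (2018) and Gürkaynak, Swanson and Wright (2026)]. The researcher measures a policy surprise over a short window and regresses the change in an asset price on it. Other shocks continue to move both variables during the window. The method therefore rests on the policy news being large, in some sense, compared with everything else.

Casini and McCloskey (2024) made this precise, building on Rigobon and Sack (2004). Under separability, the regression coefficient converges to a convex average of marginal causal effects (MCEs) as the ratio of the shock variance to the noise variance diverges. They call this condition *relative exogeneity*. Their inference results require the ratio to grow at least as fast as the number of announcements $T$. In their application, the announcement variance is 32 to 37 times the control variance, while $T$ is between 74 and 106.

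Two questions remain. What can be learned from announcement windows when the ratio does not diverge? And how large must it be for endogeneity to cost nothing? Casini and McCloskey explore a version of the second question by simulation, for least squares. We answer both, with three results.

First, suppose that the shock has power tails of index $a>2$ and that the noise satisfies a moment condition of order $b>a$. We call this *tail dominance*. Every variance is then finite, and the noise may have the larger one. We construct an estimator that is asymptotically normal around a convex average of MCEs. It needs no control sample, no external instrument and no separability in the outcome equation. The dependence among the background variables is unrestricted. If the noise has all moments, the confidence interval can be made to shrink at rate $T^{-1/2+\epsilon}$ for any $\epsilon>0$.

Second, in the linear model with noise of scale $\tau\le1$, the minimax rate is
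$$
\frac{\tau}{\sqrt T}\,\max\{1,\;T\tau^{2b}\}^{\frac{a-2}{4b-2a}} ,
$$
and our estimator attains it. The formula covers a fixed variance ratio ($\tau=1$), relative exogeneity ($\tau\to0$) and the transition between them.

Third, the oracle rate $\tau/\sqrt T$ is attainable once the variance ratio $\tau^{-2}$ is of order $T^{1/b}$. This holds for every non-Gaussian shock with finite variance, fat-tailed or not. The threshold is exact for every compound Poisson shock. The much larger threshold $T$ of least squares is necessary only when the shock is Gaussian.

One idea drives the positive results. It is natural to instrument the surprise $D$ by a function $h(D)$ that ignores small surprises. This leaves a slowly decaying bias, because noise pushes shocks that are already large into and out of the selected region. We use instead the function $w$ that solves $\mathbb E\,w(D+v)=h(v)$ for all $v$. This equation involves only the observed distribution of $D$. The conditional mean of $w(D)$ given the noise then does not depend on the shock distribution at all. Bias can arise only when the noise is large by itself.

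The results have limits. We retain an additive reduced form for the surprise, and we assume independent and identically distributed announcements. In nonlinear models the estimand averages MCEs over a range of surprises that widens with the sample. Optimality is proved for the linear model only. The theory is asymptotic, and its tuning constants depend on $a$ and $b$.

Section 2 develops identification and discusses earlier work. Section 3 treats estimation and inference. Section 4 gives the minimax rates and the oracle threshold, and Section 5 concludes. Proofs are in the Appendix.

## 2 Identification Under Tail Dominance

Section 2.1 sets out the design. Section 2.2 states the identification condition and constructs the instrument. Section 2.3 contains the results, and Section 2.4 compares them with the literature.

### 2.1 Event Study Design

We observe an outcome $Y_t$ and a surprise $D_t$ at announcements $t=1,\dots,T$. Let $e_t$ be the contribution of the policy shock to the surprise. Let $\xi_t$ collect all other unobserved shocks and factors. The potential outcome $Y_t(d)$ is a measurable function of $(d,\xi_t)$. Its derivative $Y_t'(d)$ is the MCE, and we put $U_t=Y_t(0)$. The index $t$ is omitted when possible.

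**Assumption 1** (Design). The pairs $(e_t,\xi_t)$ are i.i.d., $e$ is independent of $\xi$, and
$$
D=e+V,\qquad Y=Y(D),
$$
where $V$ is a function of $\xi$.

This is a stationary version of the reduced-form and independence conditions of Casini and McCloskey (2024, Assumptions 2–3). We call the model *separable* if $Y(d)=\varphi(d)+U$ for a nonrandom $\varphi$, which is their Assumption 1. We call it *linear* if $Y(d)=\beta d+U$.

**Example 1.** Consider the simultaneous system $Y=\beta D+Z'\gamma_1+u$, $D=\alpha Y+Z'\gamma_2+\tilde e$, with $\alpha\beta\ne1$ and $\tilde e$ independent of $\xi=(Z,u)$. It is a linear model with $e=\tilde e/(1-\alpha\beta)$.

**Example 2.** The random coefficient model $Y(d)=Bd+U$, with arbitrary dependence among $(B,U,V)$, is not separable. It allows the effect of policy to vary with the state of the market.

### 2.2 Identification Condition and Construction of the Instrument

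**Assumption 2** (Tail dominance). There are constants $b>a>2$ and $K\geq 1$ such that:

(i) $\mathbb P(e>x)$ and $\mathbb P(e<-x)$ lie in $[K^{-1}x^{-a},\,Kx^{-a}]$ for all $x\ge1$;

(ii) $Y(\cdot)$ is Lipschitz with a constant $\Lambda=\Lambda(\xi)$, and $\mathbb E[W^2(1+|V|)^b]<\infty$, where $W=1+|U|+\Lambda$.

Part (i) requires neither symmetry nor a density nor an exact Pareto tail. Part (ii) holds if $U$, $\Lambda$ and $V$ have $b+2$ moments. The ratio $\operatorname{Var}(e)/\operatorname{Var}(V)$ is unrestricted.

Some asymmetry between shock and noise is unavoidable. If $e$ and $e'$ are i.i.d., the data $(D,Y)=(e+e',e')$ fit slope zero with shock $e$, and they fit slope one with shock $e'$.

Fix an odd integer $m>b+2$ and define
$$
h(x)=\int_0^x \frac{\sin^{m+1}\!\big(y/(m+1)\big)}{y^{2}}\,dy,\qquad h_L(x)=h(x/L).
$$
The function $h$ is odd, increasing and bounded, and $|h(x)|\asymp\min(1,|x|)^m$. Thus $h_L$ is a smooth signed indicator of surprises of size $L$ or more. Since $h'$ is integrable and entire of exponential type one, the Paley–Wiener theorem gives
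$$
h(x)=\int_0^1\frac{\sin(sx)}{s}\,\kappa(s)\,ds,\qquad \kappa(s)=\frac2\pi\int_0^\infty h'(y)\cos(sy)\,dy .
$$

Let $\mathcal B_L$ be the Banach space of entire functions of exponential type at most $1/L$ that are bounded on $\mathbb R$, with the supremum norm $\|\cdot\|$. It contains $h_L$. Bernstein's inequality states that $\|f'\|\le\|f\|/L$ on $\mathcal B_L$ [cf. Boas (1954, Ch. 11)].

For a random variable $X$, put $P_Xf(v)=\mathbb Ef(v+X)$. As an average of translations, $P_X$ maps $\mathcal B_L$ into itself, and
$$
\|I-P_X\|\le \mathbb E\min(2,|X|/L). \tag{2.1}
$$
If $\mathbb E|X|\le L/2$, then $P_X^{-1}=\sum_{k\ge0}(I-P_X)^k$ exists and has norm at most two.

We always take $L\ge4\max(\mathbb E|D|,\mathbb E|V|)$. The instrument is $w_L(D)$, where $w_L=P_D^{-1}h_L$. With $\chi(s)=\mathbb E\exp(isD)$, summing the series gives
$$
w_L(d)=\int_0^1 \operatorname{Im}\left\{\frac{\exp(isd/L)}{\chi(s/L)}\right\}\frac{\kappa(s)}{s}\,ds. \tag{2.2}
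$$
It is centered, because $\mathbb Ew_L(D)=h_L(0)=0$. The associated estimand is
$$
\beta_L=\frac{\mathbb E[w_L(D)Y]}{J_L},\qquad J_L=\mathbb E[w_L(D)D].
$$

### 2.3 Identification Results

The first result does not use tail dominance.

**Theorem 1.** *Let Assumption 1 hold. Then*
$$
\mathbb E[w_L(D)\mid\xi]=(P_V^{-1}h_L)(V),
$$
*whatever the distribution of $e$. For every integrable function $X$ of $\xi$,*
$$
\big|\mathbb E[w_L(D)X]\big|\le C_m L^{-b}\Big(\mathbb E\big[|X||V|^b\big]+\mathbb E|X|\;\mathbb E|V|^b\Big),
$$
*where $C_m$ depends only on $m$.*

The instrument is therefore almost exogenous. Tail dominance makes it relevant and makes the implied weights nonnegative.

**Theorem 2.** *Let Assumptions 1–2 hold. For all large $L$ we have $J_L\asymp L^{1-a}$, and the following statements hold.*

*(i) There is a function $\Omega_L\ge0$, determined by the laws of $e$ and $V$, such that $\mathbb E\int\Omega_L(x,V)\,dx=1$ and*
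$$
\beta_L=\theta_L+O(L^{a-b}),\qquad \theta_L=\mathbb E\int Y'(x)\,\Omega_L(x,V)\,dx .
$$

*(ii) In the separable model, the identified weights $\Omega_L(x)=\mathbb E[w_L(D)\mathbf 1\{D>x\}]/J_L$ are nonnegative and integrate to one. With these weights,*
$$
\beta_L=\theta_L+O(L^{a-b-1}),\qquad\theta_L=\int\varphi'(x)\,\Omega_L(x)\,dx .
$$

*(iii) If $\mathbb EY(d)/d\to\bar\beta$ as $|d|\to\infty$, then $\beta_L\to\bar\beta$.*

In separable models, $\theta_L$ will refer to the average in (ii). Part (iii) point identifies $\beta$ in Example 1 and the average effect $\mathbb EB$ in Example 2.

The main content of the theorem is the order of the bias. For comparison, use $h_L(D)$ itself as the instrument in a linear model with $b>a+1$. A second-order Taylor expansion around $e$ gives
$$
\operatorname{Cov}(U,h_L(D))=\operatorname{Cov}(U,V)\,\mathbb Eh_L'(e)+O(L^{-a-2}+L^{-b}),\qquad \mathbb Eh_L'(e)\asymp L^{-a-1}.
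$$
If $\operatorname{Cov}(U,V)\neq0$, this plain tail regression has bias of exact order $L^{-2}$, even when the noise is bounded. With $w_L$, every additional noise moment removes another power of $L$.

### 2.4 Relation to the Literature

The model and the questions come from Casini and McCloskey (2024). Tail dominance and relative exogeneity are not nested. Representations of regression and instrumental variables (IV) estimands as averages of derivatives go back to Yitzhaki (1996) and Angrist, Graddy and Imbens (2000). Jarociński (2024) uses the fat tails of announcement surprises in a linear model with independent shocks. Kolesár and Plagborg-Møller (2025) show that independence and non-Gaussianity alone have no identifying power in nonlinear models. We avoid their negative result through the additive equation for $D$ and the ordering of tails.

The principle that extreme observations can overcome confounding is known. Gnecco et al. (2021) and Leimenstoll and Schienle (2026) use tails to learn causal direction, and Davis and Ng (2023) study shocks with infinite variance. The closest work is Bodik and Thams (2026), who estimate effects from extreme treatments singled out by a proxy and obtain rates that depend on the tail index. Theorem 2(iii) is a result of this general kind. Identification at infinity is usually associated with slow rates [cf. Chamberlain (1986) and Khan and Tamer (2010)]. Our contribution is the cancellation in Theorem 1, its compatibility with convex weights, and the sharp rates and thresholds that follow.

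Several tools are borrowed. Formula (2.2) is a deconvolution kernel [cf. Stefanski and Carroll (1990)], except that we deconvolve by the law of the regressor itself. The series for $P_D^{-1}$ has the form of an iterated bootstrap correction [cf. Hall and Martin (1988)]. The ratio $\mathbb E[Y\exp(isD)]/\chi(s)$ is familiar from measurement error models [cf. Schennach (2004)]. With a monomial in place of $h$, the construction formally gives the cumulant estimators of Geary (1942), and the Gaussian exception in Theorem 5 parallels Reiersøl (1950). Our lower bound matches characteristic functions on a frequency band by perturbing a Lévy measure, a device used for volatility estimation by Jacod and Reiß (2014).

## 3 Properties of the Estimator

Write $\mathbb E_T$ for the sample mean. Let $\widehat w_L$ be (2.2) with $\chi$ replaced by $\widehat\chi(s)=\mathbb E_T\exp(isD)$. It is well defined when $\mathbb E_T|D|\le L/2$, an event whose probability tends to one, and it satisfies $\mathbb E_T\widehat w_L(D)=0$. We use the ordinary IV estimator and its heteroskedasticity-robust standard error:
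$$
\widehat\beta_L=\frac{\sum_t\widehat w_L(D_t)Y_t}{\sum_t\widehat w_L(D_t)D_t},\qquad
\widehat{\mathrm{se}}=\frac{\big(\sum_t\widehat w_L(D_t)^2\widehat R_t^2\big)^{1/2}}{\big|\sum_t\widehat w_L(D_t)D_t\big|},
$$
where $\widehat R_t=Y_t-\overline Y-\widehat\beta_L(D_t-\overline D)$. Define the population counterparts
$$
R=Y-\mathbb EY-\beta_L(D-\mathbb ED),\qquad \sigma_L^2=\mathbb E[w_L(D)^2R^2].
$$

**Assumption 3** (Nondegeneracy and Lyapunov condition). For some $c,\eta>0$ and all large $L$, $\sigma_L^2\ge cL^{-a}$. Moreover $\mathbb E|w_L(D)R|^{2+\eta}=o(T^{\eta/2}\sigma_L^{2+\eta})$.

**Theorem 3.** *Let Assumptions 1–2 hold, with $L\to\infty$ and $L^a/T\to0$.*

*(i) Under Assumption 3, $(\widehat\beta_L-\beta_L)/\widehat{\mathrm{se}}\overset{d}{\to}\mathcal N(0,1)$ and $\widehat{\mathrm{se}}=O_{\mathbb P}(L^{a/2}/\sqrt T)$.*

*(ii) If in addition $T/L^{2b-a-2}\to0$, then*
$$
(\widehat\beta_L-\theta_L)/\widehat{\mathrm{se}}\overset{d}{\to}\mathcal N(0,1).
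$$
*The weaker condition $T/L^{2b-a}\to0$ suffices if the model is separable or if $\sigma_L^2\ge cL^{2-a}$.*

*(iii) Suppose that $\mathbb E[W^3(1+|V|)^b]<\infty$. Then Assumption 3 holds in the linear model with $\operatorname{Var}(U)>0$. It also holds whenever $\sigma_L^2\ge cL^{2-a}$, which is the case in Example 2 with $\operatorname{Var}(B)>0$.*

Estimating the instrument thus requires no correction to the standard error. In the cases covered by (iii), any $L$ with $T^{1/(2b-a)}\ll L\ll T^{1/a}$ gives valid intervals for a convex average of MCEs. This range is nonempty exactly when $b>a$. When $b$ is large, $L$ can grow slowly and the rate is close to $T^{-1/2}$.

## 4 Minimax Rates and the Oracle Threshold

We now specialize to $Y=\beta D+U$ under Assumption 1. Every convex average of MCEs then equals $\beta$. The lower bounds below therefore apply to all estimators, whichever average they target.

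Fix $M>1$ and $\lambda>0$. For $\tau\in(0,1]$, consider the following classes of laws of $(U,V)$:
$$
\mathcal F_b(\tau):\ \mathbb E\big[(1+|U|/\tau)^2(1+|V|/\tau)^b\big]\le M,
\qquad
\mathcal F_{\exp}:\ \mathbb E\big[(1+|U|)^2\exp(\lambda|V|)\big]\le M .
$$
In $\mathcal F_b(\tau)$ the variance ratio is at least of order $\tau^{-2}$. It has exactly this order in the models used for our lower bounds. Since $M$ is arbitrary, $\tau=1$ accommodates any fixed ratio.

### 4.1 Minimax Rates

Let $\mathcal G$ be the set of shock laws satisfying Assumption 2(i) for given $a>2$ and $K$.

**Theorem 4.** *Consider either of the following pairs of noise class and rate:*

*(i) $\mathcal F_b(\tau)$ with $b>a$, and $\displaystyle r_T=\frac{\tau}{\sqrt T}\max\{1,T\tau^{2b}\}^{\frac{a-2}{4b-2a}}$;*

*(ii) $\mathcal F_{\exp}$, and $r_T=T^{-1/2}(\log T)^{a/2-1}$.*

*In each case there is an estimator whose error is $O_{\mathbb P}(r_T)$, uniformly over $\beta\in\mathbb R$, $\mathcal G$, the noise class and $\tau$. In case (i) it is $\widehat\beta_L$ with $L=L_0\max\{1,T\tau^{2b}\}^{1/(2b-a)}$, for a large constant $L_0$.*

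*Conversely, fix any compound Poisson shock law in $\mathcal G$. There is $c>0$, independent of $\tau$, such that for all large $T$*
$$
\inf_{\widetilde\beta}\ \sup\ \mathbb P\big(|\widetilde\beta-\beta|\ge c\,r_T\big)\ge\tfrac14 .
$$
*The supremum is over $\beta$ and the noise class. The infimum is over all estimators, including those that know the shock law.*

Compound Poisson laws describe news that arrives in a random number of lumps. Those with symmetric Pareto jumps of index $a$ belong to $\mathcal G$ for large $K$.

At a fixed variance ratio, the rate in (i) is $T^{-(b-a+1)/(2b-a)}$. Take $a=4$ for illustration. Least squares is then inconsistent. Balancing the bias $L^{-2}$ of the plain tail regression against its sampling error $L/\sqrt T$ gives $T^{-1/3}$. The optimal rate is $T^{-5/12}$ when $b=8$, and it is $T^{-1/2}\log T$ under an exponential moment.

### 4.2 The Oracle Threshold

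If $D$ were exogenous, least squares would have error of order $\tau/\sqrt T$. This is the super-consistent rate of Casini and McCloskey (2024). Under endogeneity least squares has bias of order $\tau^2$, so it attains this rate only if $T\tau^2=O(1)$.

Fix a shock law $G$ with finite positive variance, a number $b\ge2$, and a sequence $\tau=\tau_T\in(0,1]$. We say that *the oracle rate is attainable* if some estimator has error $O_{\mathbb P}(\tau/\sqrt T)$, uniformly over $\beta$ and $\mathcal F_b(\tau)$. Tail dominance is not assumed here.

**Theorem 5.**

*(i) If $G$ is not Gaussian, the oracle rate is attainable whenever $T\tau^{2b}=O(1)$.*

*(ii) If $G$ is compound Poisson, it is attainable if and only if $T\tau^{2b}=O(1)$.*

*(iii) If $G$ is Gaussian, it is attainable if and only if $T\tau^{2}=O(1)$.*

The estimator in (i) uses $G$ only to choose finitely many frequencies at which a relevance condition holds. For $G\in\mathcal G$ and $b>a$, Theorem 4 supplies a single estimator that works for the whole class.

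## 5 Conclusions

A policy shock can dominate an event window through its tails without dominating its variance. Announcement data alone then support conventional normal inference on a convex average of causal effects, with no separability in the outcome equation. In the linear model we have found the exact cost of confounding in terms of rates, and it is only logarithmic when the noise has an exponential moment. When the variance ratio does grow, order $T^{1/b}$ removes this cost for every non-Gaussian shock. We leave open a data-driven choice of $L$, volatility that is shared by the shock and the noise, and optimality in nonseparable models.

## Appendix A: Mathematical Proofs

The positive constants $c$ and $C$ may change from line to line and do not depend on $L$, $T$ or $\tau$. We write $w=w_L$, and $w$ inside an expectation means $w(D)$. Let
$$
\rho(x)=\min(1,|x|/L).
$$
This function is subadditive. From the definition of $h$, we have $|h_L|\ge c\rho^m$ and $|h_L^{(j)}|\le CL^{-j}\rho^{m-j}$ for $j=0,1,2$.

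The first lemma shows that deconvolution preserves flatness at the origin.

**Lemma A.1.** *Let $\mathbb E|X|\le L/2$. If $f\in\mathcal B_L$ and $|f|\le\rho^k$ on $\mathbb R$ for an integer $k\ge1$, then*
$$
|P_X^{-1}f(v)|\le C_k\big(\rho(v)^k+\mathbb E\rho(X)^k\big).
$$

*Proof.* Split the series as
$$
P_X^{-1}f=\sum_{j<k}(I-P_X)^jf+P_X^{-1}(I-P_X)^kf .
$$
The sum is a fixed linear combination of $P_X^jf$ for $j<k$. With $X_i$ independent copies of $X$,
$$
|P_X^jf(v)|\le\mathbb E\rho(v+X_1+\dots+X_j)^k\le C_k\big(\rho(v)^k+\mathbb E\rho(X)^k\big).
$$
By (2.1) and Jensen's inequality, the last term has norm at most $2(2\mathbb E\rho(X))^k\le2^{k+1}\mathbb E\rho(X)^k$. $\square$

We record some moment bounds under Assumptions 1–2, for $0\le q\le2$ and $L\ge1$. Independence gives
$$
\mathbb E[W^q\mathbf 1\{|D|>x\}]\le \mathbb EW^q\,\mathbb P(|e|>x/2)+\mathbb E[W^q\mathbf 1\{|V|>x/2\}]\le Cx^{-a}.
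$$
Integrating this tail bound, for $0\le j<a<k$,
$$
\mathbb E[W^q|D|^j]\le C,\qquad \mathbb E[W^q|D|^j\rho(D)^k]\le CL^{j-a}. \tag{A.1}
$$
The same bounds hold with $e$ in place of $D$. For $0\le j\le b\le j+k$ we have $\rho(V)^k\le(|V|/L)^{b-j}$, so
$$
\mathbb E[W^q|V|^j\rho(V)^k]\le CL^{j-b}. \tag{A.2}
$$
Finally, $P_D^2=P_{D+D'}$ for an independent copy $D'$. Lemma A.1 therefore yields
$$
|w(d)|+|P_D^{-2}h_L(d)|\le C\big(\rho(d)^m+L^{-a}\big). \tag{A.3}
$$

### A.1 Proof of Theorem 1

Independence gives $\mathbb E[w(D)\mid\xi]=(P_ew)(V)$ and $P_VP_e=P_D$. Hence $P_V(P_ew)=h_L$. Since $P_ew\in\mathcal B_L$ and $P_V$ is invertible there, $P_ew=P_V^{-1}h_L$.

By Lemma A.1, this function is bounded in absolute value at $v$ by $C_m(\rho(v)^m+\mathbb E\rho(V)^m)$. The stated inequality follows from $\rho(v)^m\le|v/L|^b$. $\square$

### A.2 Proof of Theorem 2

**Lemma A.2.** *Let $\gamma=\min(a/m,1-a/m)$. Then, for all $d$,*
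$$
|w(d)-h_L(d)+\mathbb Eh_L(D)|\le CL^{-\gamma}\big(\rho(d)^m+L^{-a}\big).
$$
*Moreover $J_L\asymp L^{1-a}$ for large $L$. The constants depend only on $a,b,m,K$ and a bound for $\mathbb E|V|^b$.*

*Proof.* Differentiation is bounded on $\mathcal B_L$ and commutes with $P_D$, so $w''=P_D^{-1}h_L''$. Since $m-2>a$, Lemma A.1 and (A.1) give $|w''|\le CL^{-2}(\rho^{m-2}+L^{-a})$. It follows that
$$
|w(d+x)-w(d)-w(x)+w(0)|\le C\rho(d)\rho(x)\big(\rho(d)^{m-2}+\rho(x)^{m-2}+L^{-a}\big).
$$
For $|d|,|x|\le L$, this comes from integrating $w''$ twice. For $|d|>L$, the left side is at most $2\min(2\|w\|,|x|\|w'\|)\le C\rho(x)$. The case $|x|>L$ is symmetric.

Put $x=D$ and take expectations. Since $P_Dw=h_L$ and $\mathbb Ew=0$,
$$
|h_L(d)-w(d)+w(0)|\le C\big(L^{-1}\rho(d)^{m-1}+L^{-a}\rho(d)\big).
$$
Let $z=L^{-a/m}$. The two terms on the right equal $L^{-(1-a/m)}z\rho^{m-1}$ and $L^{-a/m}z^{m-1}\rho$. Each is at most $L^{-\gamma}(\rho^m+z^m)$.

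Now set $d=D$ and take expectations again. This gives $w(0)=-\mathbb Eh_L(D)+O(L^{-a-\gamma})$, which proves the expansion.

By the expansion and (A.1), $J_L=\mathbb E[Dh_L(D)]+O(L^{1-a-\gamma})$. The leading term is at most $CL^{1-a}$. As $dh_L(d)\ge0$, it is at least $h(1)L\,\mathbb P(e>2L)\,\mathbb P(|V|\le L)\ge cL^{1-a}$. $\square$

For a random variable $X$, define
$$
\omega_X(x)=\mathbb E\big[w(X)\big(\mathbf 1\{0\le x<X\}-\mathbf 1\{X\le x<0\}\big)\big].
$$
If $X$ is integrable and $f$ is Lipschitz, Fubini's theorem gives
$$
\mathbb E\big[w(X)(f(X)-f(0))\big]=\int f'(x)\,\omega_X(x)\,dx. \tag{A.4}
$$

**Lemma A.3.** *There is $\epsilon>0$ such that, for all large $L$, we have $\omega_D\ge0$ and $\omega_{e+v}\ge0$ whenever $|v|\le\epsilon L$.*

*Proof.* Let $h^\pm$ be the positive and negative parts of $h$. Put $\pi_\pm=\mathbb Eh_L^\pm(e)$, so that $\pi_\pm\asymp L^{-a}$ by Assumption 2(i). The bounds on $h$ and $h'$ give
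$$
|h_L^\pm(e+V)-h_L^\pm(e)|\le C\rho(V)\big(\rho(e)^{m-1}+\rho(V)^{m-1}\big). \tag{A.5}
$$
Hence $\mathbb Eh_L^\pm(D)=\pi_\pm+O(L^{-a-1}+L^{-b})=\pi_\pm+o(L^{-a})$.

Next, $h^+$ is nondecreasing and vanishes on the negative axis. Thus $0\le h^+(y)-h^+(y-\epsilon)\le C\epsilon\min(1,|y|)^{m-1}$. For $X=D$, and for $X=e+v$ with $|v|\le\epsilon L$, we obtain
$$
\mathbb Eh_L^+(X)\ge\pi_+-(C\epsilon+o(1))L^{-a}.
$$

By Lemma A.2 there are positive numbers $\eta_L\to0$ such that, for $d\ge0$,
$$
w(d)\ge g(d):=(1-\eta_L)h_L(d)-(\pi_+-\pi_-)^+-\eta_LL^{-a}.
$$
For small $\epsilon$ and large $L$,
$$
\mathbb E[g(X)\mathbf 1\{X>0\}]\ge\min(\pi_+,\pi_-)-(C\epsilon+o(1))L^{-a}>0 .
$$

Fix $x\ge0$. Then $\omega_X(x)\ge\mathbb E[g(X)\mathbf 1\{X>x\}]$, and $g$ is increasing. If $g(x)\ge0$, this expectation is nonnegative. If $g(x)<0$, then $g<0$ on $(0,x]$, so the expectation is at least $\mathbb E[g(X)\mathbf 1\{X>0\}]>0$. The case $x<0$ follows by reversing signs and exchanging $\pi_+$ with $\pi_-$. $\square$

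*Part (i).* By Theorem 1, $\mathbb E[wU]=O(L^{-b})$. Since $w$ is bounded,
$$
\mathbb E\big[|w|\,(|Y-U|+|D|)\,\mathbf 1\{|V|>\epsilon L\}\big]\le C\,\mathbb E\big[W(|e|+|V|)\mathbf 1\{|V|>\epsilon L\}\big]\le CL^{1-b}.
$$
Put $\bar\omega(x,v)=\omega_{e+v}(x)\mathbf 1\{|v|\le\epsilon L\}$, which is nonnegative by Lemma A.3. Define
$$
N^*=\mathbb E\int Y'(x)\,\bar\omega(x,V)\,dx,\qquad J^*=\mathbb E\int\bar\omega(x,V)\,dx .
$$
Applying (A.4) conditionally on $\xi$ gives $\mathbb E[wY]=N^*+O(L^{1-b})$ and $J_L=J^*+O(L^{1-b})$. Thus $J^*\asymp L^{1-a}$. By (A.1) and (A.3), $|N^*|\le\mathbb E[\Lambda|Dw|]\le CL^{1-a}$. The claim follows with $\Omega_L=\bar\omega/J^*$.

*Part (ii).* Equation (A.4) with $X=D$ gives $\mathbb E[wY]=\int\varphi'\omega_D+O(L^{-b})$ and $J_L=\int\omega_D$. Since $\mathbb Ew=0$, we have $\omega_D(x)=\mathbb E[w\mathbf 1\{D>x\}]$ for all $x$. It is nonnegative by Lemma A.3. Divide by $J_L$.

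*Part (iii).* Lemma A.2 and (A.1) give $\mathbb E[wY]=\mathbb E[h_L(D)Y]+o(L^{1-a})$. Moreover,
$$
|h_L(D)Y(D)-h_L(e)Y(e)|\le C\big(\rho(e)^m+\rho(V)^m\big)W|V|+|h_L(D)-h_L(e)|\,W(1+|e|).
$$
By (A.1), (A.2) and (A.5), the right side has expectation $O(L^{-a}+L^{1-b})=o(L^{1-a})$.

Let $\mu(d)=\mathbb EY(d)$. Independence now gives $\mathbb E[wY]=\mathbb E[h_L(e)\mu(e)]+o(L^{1-a})$, and likewise $J_L=\mathbb E[h_L(e)e]+o(L^{1-a})$. For each $\delta>0$ we have $|\mu(d)-\bar\beta d|\le\delta|d|+C_\delta$. Hence $\limsup|\beta_L-\bar\beta|\le C\delta$, and $\delta$ is arbitrary. $\square$

### A.3 Proof of Theorem 3

Write $\widehat w=\widehat w_L$.

**Lemma A.4.** *Let $X$ be a square-integrable function of $(e,\xi)$, and put $w_X(d)=\mathbb E[X\,(P_D^{-2}h_L)(d+D)]$. Then*
$$
\mathbb E_T[\widehat wX]=\mathbb E_T[wX]-(\mathbb E_T-\mathbb E)\,w_X(D)+O_{\mathbb P}\!\left(\frac{\|X\|_2}{LT}\right),
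\qquad
\|\widehat w-w\|=O_{\mathbb P}\!\left(\frac1{L\sqrt T}\right).
$$
*Both bounds are uniform in $X$, in $L\geq 1$, and over laws with bounded $\mathbb ED^2$.*

*Proof.* By Chebyshev's inequality, $\mathbb E_T|D|\le L/2$ with probability $1-O(1/T)$. On that event $|\chi|,|\widehat\chi|\ge1/2$ on $[0,1/L]$.

Let $r(s)=\mathbb E[X\exp(isD)]$, let $\widehat r$ be its sample version, and put $\Delta=\widehat\chi-\chi$. Direct calculation gives
$$
\frac{\widehat r}{\widehat\chi}=\frac{\widehat r}{\chi}-\frac{r\Delta}{\chi^2}-\left(\frac{\widehat r-r}{\chi}-\frac{r\Delta}{\chi^2}\right)\frac{\Delta}{\widehat\chi}.
$$
Evaluate at $s/L$, take imaginary parts, and integrate against $\kappa(s)\,ds/s$. The left side and the first two terms on the right become the three terms displayed in the lemma. For the remainder, use
$$
\|\Delta(s/L)\|_2\le \frac{s\|D\|_2}{L\sqrt T},\qquad \|\widehat r-r\|_2+\|r\Delta\|_2\le\frac{2\|X\|_2}{\sqrt T}.
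$$
The factor $s$ cancels $1/s$, and the Cauchy–Schwarz inequality gives the stated order. The second claim follows from $\|\widehat w-w\|\le4\int|\Delta(s/L)||\kappa(s)|\,ds/s$. $\square$

By (A.3),
$$
|w_X(d)|\le C\,\mathbb E|X|\,\big(\rho(d)^m+L^{-a}\big)+C\,\mathbb E\big[|X|\rho(D)^m\big]. \tag{A.6}
$$
Take $X=D$. By (A.1) and $a>2$, we have $\mathbb E[w^2D^2]\le CL^{2-a}$ and $\mathbb Ew_D(D)^2\le CL^{-a}$. Therefore $\widehat J=\mathbb E_T[\widehat wD]$ satisfies
$$
\widehat J/J_L=1+O_{\mathbb P}\big(L^{a/2}/\sqrt T+L^{a-2}/T\big)=1+o_{\mathbb P}(1). \tag{A.7}
$$

*Part (i).* By (A.1) and (A.3), $\beta_L$ is bounded. Hence $|R|\le CW(1+|D|)$, $\|R\|_2\le C$ and $\sigma_L^2\le CL^{2-a}$.

Inequality (A.6) gives $|w_R|\le C(\rho^m+L^{1-a})$. Since $\mathbb ER=0$, Bernstein's inequality also gives $\|w_R\|\le C\,\mathbb E|RD|/L\le C/L$. Combining the two,
$$
\mathbb Ew_R(D)^2\le C\big(L^{-1}\mathbb E\rho(D)^m+L^{2-2a}\big)=o(L^{-a})=o(\sigma_L^2).
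$$
Also $1/(LT)=o(\sigma_L/\sqrt T)$. As $\mathbb E_T\widehat w=0$, Lemma A.4 yields
$$
\widehat J\,(\widehat\beta_L-\beta_L)=\mathbb E_T[\widehat wR]=\mathbb E_T[wR]+o_{\mathbb P}(\sigma_L/\sqrt T).
$$
By construction $\mathbb E[wR]=0$. The Lyapunov condition gives $\sqrt T\,\mathbb E_T[wR]/\sigma_L\overset{d}{\to}\mathcal N(0,1)$ and $\mathbb E_T[w^2R^2]/\sigma_L^2\overset{\mathbb P}{\to}1$. In particular, $\widehat\beta_L-\beta_L=O_{\mathbb P}(\sigma_LL^{a-1}/\sqrt T)=o_{\mathbb P}(1)$.

It remains to treat the standard error. Let $\|\cdot\|_T$ be the empirical $L^2$ norm. Since $\widehat R-R=-\overline R-(\widehat\beta_L-\beta_L)(D-\overline D)$,
$$
\|\widehat w\widehat R-wR\|_T\le\|\widehat w-w\|\,\|\widehat R\|_T+|\overline R|\,\|w\|_T+|\widehat\beta_L-\beta_L|\,\|w\,(D-\overline D)\|_T .
$$
The three terms are $O_{\mathbb P}(1/(L\sqrt T))$, $o_{\mathbb P}(L^{-a/2})$ and $O_{\mathbb P}(\sigma_LL^{a/2}/\sqrt T)$. Each is $o_{\mathbb P}(\sigma_L)$. Thus $\widehat{\mathrm{se}}=(1+o_{\mathbb P}(1))\,\sigma_L/(J_L\sqrt T)$, which proves (i).

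*Part (ii).* By Theorem 2, the ratio $|\beta_L-\theta_L|/\widehat{\mathrm{se}}$ is $O_{\mathbb P}(\sqrt TL^{1-b}/\sigma_L)$ in general. In the separable model it is $O_{\mathbb P}(\sqrt TL^{-b}/\sigma_L)$. Each of the stated conditions makes it vanish.

*Part (iii).* The bounds (A.1) now hold for $q\le3$. Take $0<\eta<\min(1,a-2)$. By Lemma A.2, $|w(D)|\ge c$ on the event $E_L=\{e>2L,\ |V|\le L\}$ for large $L$.

In the linear model, $R=U-\mathbb EU-(\beta_L-\beta)(D-\mathbb ED)$ with $\beta_L-\beta=o(1/L)$. Hence $\mathbb E|wR|^{2+\eta}\le CL^{-a}$. Restricting to $E_L$ and using independence,
$$
\sigma_L\ge\|w\,(U-\mathbb EU)\|_2-o(L^{-a/2})\ge cL^{-a/2}.
$$
If instead $\sigma_L^2\ge cL^{2-a}$, use the general bound $\mathbb E|wR|^{2+\eta}\le CL^{2+\eta-a}$. In both cases the Lyapunov ratio is $O((L^a/T)^{\eta/2})$, which tends to zero.

In Example 2, $\sigma_L\ge\|w\,(B-\beta_L)D\|_2-O(L^{-a/2})$. Restricting to $E_L$,
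$$
\|w\,(B-\beta_L)D\|_2^2\ge cL^{2-a}\,\mathbb E\big[(B-\beta_L)^2\mathbf 1\{|V|\le L\}\big].
$$
The last expectation is bounded away from zero when $\operatorname{Var}(B)>0$. $\square$

### A.4 Proof of Theorem 4: Upper Bounds

*Case (i).* The bounds (A.1)–(A.3) hold uniformly over the class with $W$ replaced by $1+|U|/\tau$. So does Lemma A.2. For large $L_0$ we therefore have $J_L\asymp L^{1-a}$. Since $L^a/T\le CT^{a/(2b-a)-1}\to0$, (A.7) holds uniformly.

Now $\widehat\beta_L-\beta=\mathbb E_T[\widehat wU]/\widehat J$. Theorem 1 gives $|\mathbb E[wU]|\le C\tau^{b+1}L^{-b}$. By (A.1), (A.3) and (A.6),
$$
\mathbb E[w^2U^2]+\mathbb Ew_U(D)^2\le C\tau^2L^{-a}.
$$
The remainder $\tau/(LT)$ in Lemma A.4 is smaller than $\tau L^{-a/2}/\sqrt T$. Consequently,
$$
\widehat\beta_L-\beta=O_{\mathbb P}\Big(L^{a-1}\,|\mathbb E[wU]|+\tau L^{a/2-1}/\sqrt T\Big). \tag{A.8}
$$
Because $L^{2b-a}\ge T\tau^{2b}$, the second term dominates. It is of order $r_T$.

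*Case (ii).* We use the same estimator with a different base function. Fix $L_0\ge4\max(\mathbb E|D|,\mathbb E|V|)$ over the whole class, and take all inverses in $\mathcal B_{L_0}$.

Let $h^\circ$ be smooth, odd and nondecreasing, equal to zero on $[-1,1]$ and to one on $[2,\infty)$. For an even integer $n\ge4$, put $L=4nL_0$. Let $\zeta/(nL_0)$ have density proportional to $(\sin y/y)^n$. The characteristic function of $\zeta$ vanishes outside $[-1/L_0,1/L_0]$, and
$$
\mathbb P(|\zeta|>L/2)\le C\sqrt n\,2^{-n}\le C\exp(-cL).
$$
Replace $h_L$ by $H(d)=\mathbb Eh^\circ((d+\zeta)/L)$, and let $w=P_D^{-1}H$. The function $H\in\mathcal B_{L_0}$ is odd and nondecreasing, with $\|H\|\le 1$ and $H(3L)\ge1/2$. It satisfies
$$
|H(d)|\le\mathbf 1\{|d|>L/2\}+C\exp(-cL),\qquad\|H^{(k)}\|\le C_kL^{-k}.
$$
We check the ingredients of (A.8), with $\tau=1$ and a fixed integer $m>2a$.

*Envelope.* We have $|H|\le C(\rho^m+L^{-a})$ and $\|(I-P_X)^mH\|\le(\mathbb E|X|)^m\|H^{(m)}\|$. The decomposition in Lemma A.1 then gives (A.3), and hence (A.6).

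*Relevance.* We have $\|w-H\|=\|P_D^{-1}(I-P_D)H\|\le C/L$. Together with the envelope, this gives $|w-H|\le C(L^{-1/2}\rho^{m/2}+L^{-a})$. By (A.1), $J_L=\mathbb E[DH(D)]+O(L^{1/2-a})\asymp L^{1-a}$.

*Linearization.* Write $h^\circ(x)=\int_0^\infty\kappa^\circ(s)\sin(sx)\,ds/s$, with $\kappa^\circ$ integrable. Then (2.2) holds over $s\in[0,L/L_0]$ with kernel $\kappa^\circ(s)\,\mathbb E\cos(s\zeta/L)$, whose $L^1$ norm is bounded. The proof of Lemma A.4 applies unchanged on the event $\mathbb E_T|D|\le L_0/2$.

Thus (A.8) holds. To bound the bias, Markov's inequality gives
$$
|P_V^jH(v)|\le M^j\exp(\lambda|v|-\lambda L/2)+C\exp(-cL).
$$
Truncating the series for $P_V^{-1}$ after $k$ terms,
$$
|P_V^{-1}H(v)|\le2^k\big\{M^k\exp(\lambda|v|-\lambda L/2)+C\exp(-cL)\big\}+2^{1-k}.
$$
Take $k=\lceil c'L\rceil$ with $c'$ small. The right side is then at most $C\exp(\lambda|v|-c''L)$ for some $c''>0$. As in Theorem 1, $\mathbb E[wU]=\mathbb E[U\,(P_V^{-1}H)(V)]=O(\exp(-c''L))$.

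Choose $n\asymp\log T$ large enough that $\exp(-c''L)\le1/T$. Then (A.8) gives the rate. $\square$

### A.5 Proof of Theorem 4: Lower Bounds

Let $e$ be compound Poisson with finite Lévy measure $\nu$ and finite variance. For $L\ge0$, write $e=e_<+e_>$. Here $e_<$ sums the jumps of absolute size at most $L$ and $e_>$ sums the rest. The two parts are independent.

Both noise classes have the form $\mathbb E\Psi(U,V)\le M$, with $\Psi(u,v)=(1+|u|/\tau)^2\varpi(v)$. Either $\varpi(v)=(1+|v|/\tau)^b$, or $\tau=1$ and $\varpi(v)=\exp(\lambda|v|)$. In both cases $\Psi(z+z')\le\Psi(z)\Psi(z')$.

**Lemma A.5.** *There is $\epsilon>0$, depending only on $M$ and on $b$ or $\lambda$, with the following property. Suppose that $\delta>0$ and $L\ge0$ satisfy*
$$
\delta(1+L)\le\epsilon\tau,\qquad
\delta\int_{|x|\le L}|x|\,\varpi(x)\,\nu(dx)\le\epsilon\tau,\qquad
\delta\sqrt{T\,\mathbb Ee_>^2}\le\epsilon\tau. \tag{A.9}
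$$
*Then the class contains two models, with slopes $0$ and $\delta$, such that every estimator errs by at least $\delta/2$ with probability at least $1/4$ in one of them.*

*Proof.* We choose the noise so that it hides exactly the effect of all jumps smaller than $L$.

*Step 1: construction.* Let $\sigma=\epsilon_0\tau$, with $0<\epsilon\le\epsilon_0\le1$ chosen below. Let $N$ have density $p(y)\propto(\sin(y/4)/y)^4$. It has finite variance, its characteristic function vanishes outside $[-1,1]$, and $(\sqrt p)'\in L^2$. Let $S$ be a symmetric random sign.

Let $k$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $k_\sigma(y)=k(y/\sigma)/\sigma$. Define the finite signed measure
$$
\mu(dx,dy)=\mathbf 1\{|x|\le L\}\,\big[k_\sigma(y-\delta x)-k_\sigma(y)\big]\,\nu(dx)\,dy .
$$
Let $(X_0,Z_0)$ and $(X_1,Z_1)$ be compound Poisson vectors with Lévy measures $\mu^+$ and $\mu^-$. Take these vectors, $N$, $S$ and $e$ mutually independent.

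For $j=0,1$, model $j$ has slope $j\delta$ and noise
$$
V_j=X_j+\sigma S,\qquad U_j=Z_j+\sigma N-j\delta V_j .
$$
Its observables are $D_j=e+X_j+\sigma S$ and $Y_j=j\delta e+Z_j+\sigma N$. Note that $\operatorname{Var}(V_j)\ge\epsilon_0^2\tau^2$.

*Step 2: both models belong to the class.* Since $\delta\le1$, dominated convergence lets us choose $\epsilon_0$, independently of $\tau$ and $\delta$, so that $\mathbb E\Psi(\sigma N-j\delta\sigma S,\sigma S)\le\sqrt M$.

For $|x|\le L$, the first condition in (A.9) gives $|\delta x|\le\sigma\le\tau$. For $|z|\le1$ we have $\int(1+|y|)^2|k(y-z)-k(y)|\,dy\le C|z|$. Therefore
$$
\int\Psi(y-j\delta x,x)\,|\mu|(dx,dy)\le C\,\frac\delta\sigma\int_{|x|\le L}|x|\,\varpi(x)\,\nu(dx)\le C\epsilon/\epsilon_0 .
$$
By submultiplicativity, a compound Poisson vector with Lévy measure $\Pi$ has $\mathbb E\Psi\le\exp\int(\Psi-1)\,d\Pi$. Thus $\mathbb E\Psi(U_j,V_j)\le\sqrt M\exp(C\epsilon/\epsilon_0)\le M$ for small $\epsilon$.

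*Step 3: exact cancellation.* The measure $\mu$ has total mass zero. For $|t|\le1/\sigma$ and all $s$,
$$
\int\big[\exp(isx+ity)-1\big]\,\mu(dx,dy)=\int_{|x|\le L}\exp(isx)\big[\exp(it\delta x)-1\big]\,\nu(dx).
$$
The left side is the characteristic exponent of $(X_0,Z_0)$ minus that of $(X_1,Z_1)$. The right side is the exponent of $(e_<,\delta e_<)$ minus that of $(e_<,0)$. Hence the vectors
$$
(e_<+X_0,\;Z_0+\sigma N)\qquad\text{and}\qquad(e_<+X_1,\;\delta e_<+Z_1+\sigma N)
$$
have the same characteristic function for $|t|\le1/\sigma$. For $|t|>1/\sigma$, both characteristic functions vanish because of $N$. The two vectors therefore have the same law.

Adding the independent vector $(e_>+\sigma S,\,\delta e_>)$ shows that $(D_1,Y_1)$ has the law of $(D_0,Y_0+\delta e_>)$.

*Step 4: testing.* Condition on everything except $N$. The laws of $(D_0,Y_0)$ and $(D_0,Y_0+\delta e_>)$ then differ by a shift of $\sigma N$ by $\delta e_>$. We have $\|\sqrt p(\cdot-z)-\sqrt p\|_{L^2}\le C|z|$, and the squared Hellinger distance is jointly convex. The squared Hellinger distance between the two models is therefore at most $C\delta^2\,\mathbb Ee_>^2/\sigma^2$.

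By the third condition in (A.9), the total variation distance between the two samples of size $T$ is at most $C\epsilon/\epsilon_0$. This is at most $1/2$ for small $\epsilon$. The two error probabilities of any test then sum to at least $1/2$, which proves the lemma. $\square$

Now let the law of $e$ belong to $\mathcal G$. Considering the event of exactly one jump gives
$$
\nu(|x|>y)\le\exp(\nu(\mathbb R))\,\mathbb P(|e|>y)\le Cy^{-a}.
$$
Hence, for $L\ge1$,
$$
\mathbb Ee_>^2\le CL^{2-a},\qquad\int_{|x|\le L}|x|(1+|x|/\tau)^b\,\nu(dx)\le C\tau^{-b}L^{b+1-a}.
$$
In each case below, we take $\delta=cr_T$ with $c$ small.

- In case (i) with $T\tau^{2b}\le1$, take $L=0$. Then $\delta=c\tau/\sqrt T$, and (A.9) is immediate.
- In case (i) with $T\tau^{2b}>1$, take $L=(T\tau^{2b})^{1/(2b-a)}$. Then $\delta=c\tau L^{a/2-1}/\sqrt T$. The first condition follows from $L^a\le T$, and the second from $\delta\tau^{-b}L^{b+1-a}=c\tau$. The third follows from the bound on $\mathbb Ee_>^2$.
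- In case (ii), take $L=(\log T)/(4\lambda)$. The integral in (A.9) is then $O(T^{1/4})$, so the first two conditions hold for large $T$. The third holds as before.

Lemma A.5 completes the proof. $\square$

### A.6 Proof of Theorem 5

*Part (i).* The hypothesis implies $\tau\to0$. Fix $L=4(\mathbb E|e|+M)$ and an integer $m\ge b$. On $[-1/L,1/L]$ define
$$
\psi_X(s)=\frac{\mathbb E[X\exp(isD)]}{\chi(s)},\qquad \psi^G(s)=\frac{\mathbb E[e\exp(ise)]}{\mathbb E\exp(ise)} .
$$
Marcinkiewicz's theorem states that a characteristic function equal to the exponential of a polynomial near zero is Gaussian or degenerate [cf. Lukacs (1970, Ch. 7)]. So $\psi^G$ is not a polynomial on this interval.

A continuous function whose $m$-th differences all vanish is a polynomial. There are therefore points $s_j=s_0+j\eta$ in the interval, $j=0,\dots,m$, such that
$$
\nabla\psi^G:=\sum_{j=0}^m(-1)^j\binom mj\psi^G(s_j)\ne0 .
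$$
Let $\widehat\psi_X$ be the sample version of $\psi_X$, and define
$$
\widetilde\beta=\operatorname{Re}\frac{\nabla\widehat\psi_Y}{\nabla\widehat\psi_D}=\beta+\operatorname{Re}\frac{\nabla\widehat\psi_U}{\nabla\widehat\psi_D}.
$$
Since $|\chi(s_j)|\ge1/2$, Chebyshev's inequality gives, uniformly over the class,
$$
\nabla\widehat\psi_D=\nabla\psi^G+O_{\mathbb P}(\tau+T^{-1/2}),\qquad\nabla\widehat\psi_U=\nabla\psi_U+O_{\mathbb P}(\tau/\sqrt T).
$$

By independence, $\psi_U(s)=\mathbb E[U\exp(isV)]/\mathbb E\exp(isV)$. Hence $\nabla\psi_U=\mathbb E[U\,(P_V^{-1}f)(V)]$, where $f(v)=\exp(is_0v)(1-\exp(i\eta v))^m$. This function belongs to $\mathcal B_L$ and satisfies $|f|\le2^m\rho^m$. Lemma A.1 gives $|\nabla\psi_U|\le C\tau^{b+1}$, which is $O(\tau/\sqrt T)$ by hypothesis.

*Part (ii).* Sufficiency follows from (i). Suppose that $T\tau^{2b}\to\infty$ along a subsequence. Given any $A>0$, put $\delta=A\tau/\sqrt T$, and fix $L$ so large that $A^2\,\mathbb Ee_>^2\le\epsilon^2$.

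The third condition in (A.9) then holds. The first holds for large $T$. So does the second, because its left side is at most $C_LA\tau/(\sqrt T\tau^b)$. By Lemma A.5, every estimator errs by at least $A\tau/(2\sqrt T)$ with probability at least $1/4$ in some model of the class. Since $A$ is arbitrary, the oracle rate is not attainable.

*Part (iii).* If $T\tau^2=O(1)$, the least squares error is
$$
\frac{\operatorname{Cov}(U,V)+O_{\mathbb P}(\tau/\sqrt T)}{\operatorname{Var}(e)+o_{\mathbb P}(1)}=O_{\mathbb P}(\tau/\sqrt T).
$$

Conversely, let $e\sim\mathcal N(\mu_e,\sigma_e^2)$. Put $\sigma=\epsilon\tau$ and $\delta=\sigma^2/(\sigma_e^2+\sigma^2)$. In the first model, let $\beta=0$ and let $U$ and $V$ be independent $\mathcal N(0,\sigma^2)$. In the second, let $\beta=\delta$ and let $(U,V)$ be Gaussian with
$$
\mathbb E(U,V)=(-\delta\mu_e,0),\quad\operatorname{Var}(U)=(1+\delta)\sigma^2,\quad\operatorname{Var}(V)=\sigma^2,\quad\operatorname{Cov}(U,V)=-\sigma^2 .
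$$
For small $\epsilon$, both models belong to $\mathcal F_b(\tau)$ for all $\tau\le1$. In both, $D\sim\mathcal N(\mu_e,\sigma_e^2+\sigma^2)$ is independent of $Y\sim\mathcal N(0,\sigma^2)$.

The two models are observationally equivalent, and their slopes differ by $\delta\asymp\tau^2$. The oracle rate therefore requires $\tau^2=O(\tau/\sqrt T)$, that is, $T\tau^2=O(1)$. $\square$
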